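# Test-Time Safety Layers Need Θ(T log n) Planning Passes to Match End-to-End Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger and Straehle (2022) showed that an imitator with occupancy error $\varepsilon$ has imitation error $O(\varepsilon T)$ over horizon $T$ if it is trained with its safety layer, whereas a fixed layer added at test time can cause error of order $\varepsilon T^2$. We determine how much of this gap a better test-time layer can close. We give the layer a perfect model, unlimited computation, and $k$ passes of forward or backward dynamic programming over the trained policy. For $n\ge T^2$ states and $\varepsilon\le n^{-2/5}/T$, the optimal worst-case error is
$$\Theta\big(\varepsilon T+\varepsilon T^2\min\{1,(\log n)/k\}\big).$$
Thus the first $\log n$ passes gain only a constant factor, and $\Theta(T\log n)$ passes are necessary and sufficient for linear error. The lower bound comes from the action of $SL_2$ on a finite torus. It holds for a deterministic, optimal demonstrator whose state distribution the imitator matches exactly. More generally, for any rule specifying which other initial conditions the layer may simulate, we characterize the optimal error for small $\varepsilon$ up to a universal constant.

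## 1 Introduction and Related Work

In imitation learning (IL), safety is often enforced by a layer that replaces unsafe actions of the learned policy. Adding this layer after training is convenient, but it can spoil the imitation. We ask whether a sufficiently well-designed layer avoids this.

**Training with and without the layer.** Generative adversarial IL (GAIL; Ho and Ermon, 2016) matches occupancy measures. This gives error linear in the horizon (Xu et al., 2020), in contrast to the quadratic error of behavior cloning (Ross and Bagnell, 2010). The closest work to ours is Geiger and Straehle (2022, Rem. 1 and Thm. 1). They show that the linear bound survives if the layer is present during training, and that a test-time-only layer can bring back the quadratic error. Their lower bound concerns one fixed layer, which does not anticipate where its interventions lead.

**Layers that plan.** Many layers do anticipate. Predictive filters optimize over future trajectories (Wabersich and Zeilinger, 2021). Jun and Joa (2026) bound the loss of such a filter by a quantity quadratic in the effective horizon. Autenrieb et al. (2026) approximate the optimal cost-to-go of future interventions. Other work fine-tunes with the filter active (Mohnot et al., 2026), or proves that reinforcement learning with the filter is asymptotically optimal (Oh et al., 2025). We know of no earlier lower bound on imitation error that covers layers which plan.

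**Ideas we build on.** Optimization under a prescribed information structure was studied by Papadimitriou and Yannakakis (1993). Our layer follows the decompose, solve and average scheme for local linear programming of Kuhn et al. (2016), which rests on Linial and Saks (1993). Those results measure error relative to the optimal value, while we need it relative to the small correction $\varepsilon$. Our modulus $\kappa$ is a finite form of property A (Yu, 2000). The four-sector argument in our main lower bound is classical in the theory of Margulis expanders (Margulis, 1973; Gabber and Galil, 1981). The rate $\sqrt d/R$ and the sine weights used for Sec. 3.3 come from work on parallel repetition and foams (Raz, 2008; Kindler et al., 2008).

**Main contributions and paper structure.**

- We prove matching lower and upper bounds for all layers that use $k$ planning passes (Thm. 1). The lower bound covers predictive filters with unlimited lookahead and tabular adversarial fine-tuning against the trained policy. It persists if the layer also has $n^{1/4}$ bits of arbitrarily trained parameters.
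- We show that one geometric quantity determines the optimal error for every pattern of access to other initial conditions (Thm. 2). We evaluate the error for a driving example (Prop. 1).
- We give a layer that attains all these rates by solving one linear program per episode (Sec. 4).

All proofs are in Appendix A.

## 2 Setting and Problem Formulation

**Setting and definitions.** We use the finite setting of Geiger and Straehle (2022, Sec. 3.3).

- An *environment* has a finite state set $S$, finite action sets, a transition kernel, an initial distribution, and nonempty *safe action sets* $\bar A_t^s$. The horizon is $T\ge2$. A policy is *safe* if it almost surely takes only safe actions.
- The *demonstrator* $\pi^D$ is safe. The *unconstrained imitator* $\pi^U$ need not be. Both are stationary Markov policies.
- We write $q^\pi(s,a)$ for the expected number of visits to $(s,a)$, and $q^\pi(s)=\sum_aq^\pi(s,a)$. The time-averaged occupancy is $\rho^\pi=q^\pi/T$. The pair $(\pi^U,\pi^D)$ is *$\varepsilon$-close* if $D_{\rm TV}(\rho^U,\rho^D)\le\varepsilon$, that is, $\|q^U-q^D\|_1\le2\varepsilon T$.
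- A *test-time layer* turns $\pi^U$ into a safe policy $\pi^O$. It knows the environment, $T$ and $\varepsilon$, but not $\pi^D$. It may randomize, remember the episode, override safe proposals, and compute without limit.
- For a cost $c^*:S\to[0,1]$, let $v^\pi=\sum_sq^\pi(s)c^*(s)$. The *imitation error* is
$$\operatorname{err}=\max_{c^*}|v^O-v^D|=\tfrac12\sum_s|q^O(s)-q^D(s)|.$$

We restrict only where the layer may read $\pi^U$. Say that $s$ *reaches* $s'$ if $s=s'$ or some action sequence leads from $s$ to $s'$ with positive probability.

**Definition 1 ($k$-pass layer).** Join two states if one reaches the other, and let $Z_k(s)$ be the ball of radius $k$ around $s$ in this graph. A *$k$-pass layer* may read $\pi^U$ on $Z_k(s)$ for every state $s$ visited so far. A layer *with $b$ bits of advice* also receives an arbitrary $b$-bit function of the whole of $\pi^U$.

A forward recursion computes the entry at a state from entries at its ancestors, and a backward recursion from entries at its descendants. So any $k$ such recursions, with arbitrary state-wise computations in between, yield a $k$-pass layer. For example:

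- Projection and action masking use no pass.
- Predictive filtering and exact minimization of cumulative interventions use one pass.
- A round of tabular GAIL against rollouts of $\pi^U$, with exact occupancies and exact safe planning, uses two passes.

Advice accounts for global quantities, such as adaptive step sizes or the weights of a trained network.

**Goal formulation.** We seek the *minimax error*
$$\mathcal E=\sup_{\text{environment}}\ \inf_{\text{layer}}\ \sup_{\varepsilon\text{-close }(\pi^U,\pi^D)}\operatorname{err}$$
for given classes of environments and layers. The benchmark is the error $\varepsilon T$ of an imitator trained to accuracy $\varepsilon$ with the layer in place. All constants hidden in asymptotic notation are universal.

## 3 Analysis of Test-Time Safety Layers That Plan

### 3.1 The Number of Passes Needed for Linear Error

A small example shows why planning ahead is not enough. Two cars start in different states. The imitator sends the first to a destination $z$ by an unsafe move, and the second to $z_1$ or $z_2$. The demonstrator swaps the two destinations, so the state distributions agree. At the first car, the layer must choose between $z_1$ and $z_2$. Only the imitator's behavior at the second car reveals the right choice.

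The next theorem shows how far such dependencies can extend.

**Theorem 1 (Optimal error with $k$ passes).** Let $k\ge1$.

**Lower bound.** For all integers $j,b\ge1$ and all $0<\varepsilon\le10^{-2j-1}/T$, there is an environment with at most $bk\,10^{5j+5}$ states that has the following property. For every $k$-pass layer with $b$ bits of advice, there are an $\varepsilon$-close pair and a cost $c^*:S\to[0,1]$ with
$$v^O-v^D\ \ge\ \frac{\varepsilon T(T-1)}{192}\min\Big\{1,\frac jk\Big\}.$$
Both $\pi^U$ and $\pi^D$ are deterministic, they have the same state distribution at every stage, and $\pi^D$ is optimal for $c^*$.

**Upper bound.** Every environment with at most $n$ states has a $k$-pass layer without advice such that, for all $\varepsilon$ and all $\varepsilon$-close pairs,
$$\operatorname{err}\ \le\ 2\varepsilon T+\varepsilon T^2\min\Big\{4,\frac{48\ln(n+1)}k\Big\}.$$

**Resulting rate.** Let $n\ge T^2$ and $\varepsilon\le n^{-2/5}/T$. For environments with at most $n$ states and $k$-pass layers with any number of advice bits between $0$ and $n^{1/4}$,
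$$\mathcal E=\Theta\Big(\varepsilon T+\varepsilon T^2\min\Big\{1,\frac{\log n}k\Big\}\Big).$$

Taking $j=1$ gives error $\Omega(\varepsilon T^2/k)$ on the whole range $\varepsilon\le10^{-3}/T$. Smaller $\varepsilon$ is used only to obtain the logarithm.

The idea of the lower bound is as follows. The demonstrator's choices encode a secret point $\theta$ of a finite torus. For each matrix $g$ of determinant one, there is an initial state where the imitator reveals the rough position of $g\theta$. Each pass improves the layer's precision by at most a constant factor, so finding $\theta$ takes logarithmically many passes. Yet every wrong guess can be charged a constant cost per stage. Stretching the dependencies into paths gives the factor $1/k$.

### 3.2 Characterization for Arbitrary Access to the Imitator

We now let the designer specify which other initial conditions the layer may simulate.

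**Definition 2 (Scenes and sight).** Let $G=(X,E)$ be a finite graph, whose vertices we call *scenes*. An environment *on $G$* assigns a scene to each initial state, so that initial states which reach a common state have equal or adjacent scenes. A *sight* is a family of sets $N(x)\subseteq X$ with $x\in N(x)$. In an episode that starts in scene $x$, a layer *with sight $N$* may read $\pi^U$ at every state reached from an initial state with scene in $N(x)$.

Call a family $\phi=(\phi_x)_{x\in X}$ *admissible* if each $\phi_x$ is a probability distribution on sets $C$ with $x\in C\subseteq N(x)$. Define
$$\kappa(G,N)=\min_{\phi\text{ admissible}}\ \max_{\{x,y\}\in E}\|\phi_x-\phi_y\|_1\in[0,2],$$
with $\kappa=0$ if $E$ is empty. This measures how well adjacent scenes can agree on a set that both of them see.

**Theorem 2 (Optimal error for every sight).** Consider environments on $G$ and layers with sight $N$, and let $\kappa=\kappa(G,N)$.

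**Lower bound.** There is $\varepsilon_0(G,N)>0$ such that $\mathcal E\ge\frac1{30}\,\varepsilon T(1+\kappa T)$ for all $\varepsilon\le\varepsilon_0/T$.

**Upper bound.** For all $\varepsilon$, we have $\mathcal E\le2\,\varepsilon T(1+\kappa T)$.

**Remark 1 (Only mutual sight helps).** Replacing each set $C$ by $\{y:\phi_y(C)>0\}$ preserves admissibility and does not increase distances. The members of the new set all see each other. So $\kappa$ is unchanged if we shrink $N(x)$ to $\{y\in N(x):x\in N(y)\}$.

### 3.3 Example: Driver Imitation

Consider $d$ vehicles on a ring road of $L$ cells. A scene $x\in\mathbb Z_L^d$ lists their starting cells. Two distinct scenes are adjacent if they differ by at most one in each coordinate, which is appropriate when cells are long compared with the distance driven in an episode. The layer may simulate all scenes in which each vehicle is displaced by at most $R$ cells.

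**Proposition 1 (Square-root dependence on the number of vehicles).** If $4(R+1)$ divides $L$ and $\varepsilon\le2^{-d}/T$, then, over environments on this scene graph,
$$\mathcal E=\Theta\Big(\varepsilon T+\varepsilon T^2\min\Big\{1,\frac{\sqrt d}{R+1}\Big\}\Big).$$

## 4 Method: Safety Layer by Local Occupancy Matching

For an initial state $i$, let $x(i)$ be its scene. Let $q_i^\pi$ be the contribution to $q^\pi$ of episodes that start in $i$, so that $q^\pi=\sum_iq_i^\pi$. Let $\mathcal K_i$ be the set of vectors $q_i^\pi$ of safe, time-dependent Markov policies. It is a linear image of the usual finite-horizon flow polytope.

Fix an admissible $\phi$. In an episode that starts in $i_0$, the layer does the following.

**(a) Choose a region.** Draw $C\sim\phi_{x(i_0)}$.

**(b) Match occupancies in the region.** Solve the linear program
$$(f_i^C)_i\in\arg\min_{f_i\in\mathcal K_i}\Big\|\sum_i\phi_{x(i)}(C)\,(f_i-q_i^U)\Big\|_1, \tag{1}$$
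where $i$ ranges over initial states with $\phi_{x(i)}(C)>0$. Ties are broken by a fixed rule that does not depend on $i_0$. All these initial states have scenes in $C\subseteq N(x(i_0))$, so the layer can compute their vectors $q_i^U$.

**(c) Filter the proposals.** Execute a safe policy $(\pi_t)_t$ that realizes $f_{i_0}^C$. To do so, keep the proposal $\hat a\sim\pi^U(\cdot|s)$ with probability $\min\{1,\pi_t(\hat a|s)/\pi^U(\hat a|s)\}$. Otherwise, sample from the normalized positive part of $\pi_t(\cdot|s)-\pi^U(\cdot|s)$.

**Proposition 2 (Guarantee of the layer).** The layer is safe. If $\|\phi_x-\phi_y\|_1\le\kappa$ for all adjacent $x,y$, then $\operatorname{err}\le2\varepsilon T(1+\kappa T)$ for every $\varepsilon$-close pair.

## 5 Conclusion

The quadratic error found by Geiger and Straehle for a fixed layer persists under perfect planning ahead, and under logarithmically many planning passes. It disappears after order $T\log n$ passes. The obstacle is that corrections in different episodes must be coordinated, and $\kappa$ measures how well this can be done.

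Our results have limitations. They are worst-case statements about finite environments with many initial states. With a single initial state, $\kappa=0$ and one pass suffices. Passes measure information, so the upper bound does not say that GAIL itself attains the rate. The lower bound of Thm. 2, unlike that of Thm. 1, uses exponentially many states and exponentially small $\varepsilon$. Finally, we have not determined the exact logarithmic factor in Thm. 1 for larger $\varepsilon$.

**Broader Impact Statement.** All layers considered here are safe by definition. Our lower bounds concern imitation quality and give no reason to omit a safety layer.

# Appendix

## A Proofs with remarks

### A.1 The environments for the lower bounds

**Fact 1.** For $\varepsilon\le1/2$, there is a three-state environment in which every layer has worst-case error at least $\varepsilon T/2$, even if it reads all of $\pi^U$.

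*Proof.* The initial state has two safe actions, which lead to different absorbing states. The imitator takes the first with probability $1/2$, and the demonstrator with probability $1/2\pm\varepsilon$. Both pairs are $\varepsilon$-close. If the cost is the indicator of one absorbing state, the two demonstrators' values differ by $2\varepsilon(T-1)\ge\varepsilon T$. The layer behaves identically in both cases. ∎

The main construction takes the following data: a graph $G=(X,E)$, a probability vector $\lambda$ on $E$, a finite set $\Theta$ of *secrets*, and a *clue* function $z_x$ on $\Theta$ for each $x\in X$. Assume $\varepsilon T\le1/|\Theta|$. Put $\delta=\varepsilon T/6$ and $\lambda_x=\sum_{e\ni x}\lambda_e$. Edges and vertices of weight zero are omitted.

**MDP.**

- *Absorbing states.* There is a *register* $(x,z)$ for each value $z$ of $z_x$. There is a *lane* $(e,x,\eta)$ for each edge $e$, endpoint $x\in e$ and $\eta\in\Theta\cup\{\bot\}$. There is also one idle state. Each of these has a single, safe action.
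- *Initial states.* Each vertex $x$ has a *writer*, with probability $2\delta\lambda_x$. Each $(e,\eta)\in E\times\Theta$ has a *filler*, with probability $2\delta\lambda_e$. These probabilities sum to $4\delta+2\delta|\Theta|\le1$. The idle state gets the rest.
- *Actions of writer $x$.* Each $\eta\in\Theta$ is a safe action. It leads to register $(x,z_x(\eta))$ with probability $1/2$, and to lane $(e,x,\eta)$ with probability $\lambda_e/(2\lambda_x)$ for each $e\ni x$. Each clue value $z$ labels a separate, unsafe action. It leads with the same probabilities to $(x,z)$ and to the lanes $(e,x,\bot)$.
- *Actions of filler $(e,\eta)$.* There are two safe actions. For a uniformly random endpoint $x\in e$, *keep* leads to $(e,x,\eta)$ and *yield* leads to $(e,x,\bot)$.

Give writer $x$ the scene $x$, give the fillers of $e$ one fixed endpoint of $e$, and give the idle state any scene. This makes it an environment on $G$.

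These safe sets fit the worst-case definition of Geiger and Straehle. Give the other agents an action, never used in the actual dynamics, that causes a collision exactly after the unsafe actions.

**Agents.** Fix a secret $\theta$.

- The imitator $\pi^U_\theta$ takes the unsafe action $z_x(\theta)$ at each writer $x$, and keeps at every filler.
- The demonstrator $\pi^D_\theta$ takes action $\theta$ at each writer, yields at the fillers $(e,\theta)$, and keeps at all other fillers.

Let $p_x^\theta$ be the distribution of the layer's action at writer $x$. It is a distribution on $\Theta$, which we view as a guess of the secret. Writers occur only at stage 1. So, without advice, $p_x^\theta$ depends on $\theta$ only through the clues of the writers that the layer may read from there. Let
$$\omega_x^\theta=p_x^\theta\{\eta:z_x(\eta)\ne z_x(\theta)\},\qquad \mathcal L_{xy}^\theta=\|p_x^\theta-p_y^\theta\|_1+2\omega_x^\theta+2\omega_y^\theta .$$

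**Lemma 1.** The pair $(\pi^U_\theta,\pi^D_\theta)$ is $\varepsilon$-close and has equal state distributions at every stage. Every layer satisfies
$$\operatorname{err}\ \ge\ \frac{\varepsilon T(T-1)}{12}\sum_{e=\{x,y\}}\lambda_e\,\mathcal L_{xy}^\theta. \tag{2}$$

*Proof.* Under both policies, every lane of $e$ receives mass $\delta\lambda_e$, and register $(x,z_x(\theta))$ receives $\delta\lambda_x$. The policies differ only at initial states of total mass $4\delta+2\delta$. Hence $\|q^U-q^D\|_1=12\delta=2\varepsilon T$.

Let $u_e(\eta)$ be the probability that the layer yields at filler $(e,\eta)$. For $\eta\in\Theta$, lane $(e,x,\eta)$ then receives $\delta\lambda_e(1+p_x^\theta(\eta)-u_e(\eta))$. So the lanes of $e=\{x,y\}$ contribute at least
$$\delta\lambda_e\big(\|p_x^\theta-u_e\|_1+\|p_y^\theta-u_e\|_1\big)\ge\delta\lambda_e\|p_x^\theta-p_y^\theta\|_1$$
to the $\ell_1$ distance between the stage-2 state distributions of $\pi^O$ and $\pi^D$. The registers of $x$ contribute $2\delta\lambda_x\omega_x^\theta$. These distributions persist for $T-1$ stages. Summing and multiplying by $(T-1)/2$ gives (2). ∎

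### A.2 Proof of Theorem 1

**Lower bound part.** Put $m=10^j$, $M=3m$ and $\ell=\lceil k/j\rceil$. Let $\Theta=\mathbb Z_M^2$ and $\Gamma=SL_2(\mathbb Z_M)$, and let
$$\alpha=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\beta=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
We call $\alpha^{\pm1},\beta^{\pm1}$ the *generators*. To form $G$, connect each $g\in\Gamma$ to $\alpha g$ and to $\beta g$ by new paths of $\ell$ edges. Call the elements of $\Gamma$ *junctions*. They have degree four, and all other vertices have degree two.

Write $[w]\in\{0,\dots,M-1\}^2$ for the representative of $w\in\Theta$. The clue at a junction is
$$z_g(\theta)=\big\lfloor[g\theta]/m\big\rfloor\in\{0,1,2\}^2.$$
At all other vertices the clue is constant. Let $\lambda$ be uniform. The construction of A.1 applies, since $\varepsilon T\le10^{-2j-1}\le1/M^2$. The junction writers have equal masses, which sum to $4\delta/\ell$.

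*Step 1: the secret cannot be guessed.* Let $\theta$ be uniform, and suppose for now that there is no advice. We claim that every junction $g$ satisfies
$$\mathbb E_\theta\,p_g^\theta(\theta)\le3/5. \tag{3}$$

In the graph of Def. 1, moving from a writer to a neighboring writer takes four steps, through a lane, a filler and another lane. So the junctions that the layer reads from writer $g$ have the form $hg$, where $h$ is a product of at most $k/(4\ell)<j$ generators. There are at most $5^{j-1}$ such products. As integer matrices, they have entries of absolute value at most $2^{j-1}$.

Let $\theta'=\theta+g^{-1}(1,0)^\top$, which is also uniform. Then $hg\theta'=hg\theta+h(1,0)^\top$. As $hg\theta$ is uniform, each coordinate of the clue at $hg$ changes with probability at most $2^{j-1}/m$. Thus some readable clue changes with probability at most $2\cdot10^{j-1}/m=1/5$.

If no readable clue changes, then $p_g^\theta=p_g^{\theta'}$, and so $p_g^\theta(\theta)+p_g^{\theta'}(\theta')\le1$. Otherwise this sum is at most 2. Taking expectations gives (3).

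*Step 2: a flow for each wrong guess.* Fix $\theta$ and $\eta\ne\theta$. Call a junction $g$ *consistent* if $z_g(\eta)=z_g(\theta)$. In that case
$$\xi_g=[g\eta]-[g\theta]\in\mathbb Z^2\setminus\{0\},\qquad\|\xi_g\|_\infty<m.$$
Suppose that $h$ is a generator and that $g$ and $hg$ are both consistent. Then $\xi_{hg}-h\xi_g$ vanishes modulo $M$ and has sup norm below $3m=M$. Therefore
$$\xi_{hg}=h\xi_g\quad\text{in }\mathbb Z^2. \tag{4}$$

Give a nonzero vector $(a_1,a_2)$ the slope $a_2/a_1$, or $-\infty$ if $a_1=0$. Let $Q_+$ and $Q_-$ consist of the vectors with slope in $[0,\infty)$ and $[-\infty,0)$, respectively. The four sets
$$\alpha Q_+,\qquad\beta Q_+,\qquad\alpha^{-1}Q_-,\qquad\beta^{-1}Q_-$$
have slopes in $[0,1)$, $[1,\infty)$, $[-1,0)$ and $[-\infty,-1)$, respectively. Hence they are disjoint.

Let each consistent junction $g$ send one unit of flow along each of two paths: to $\alpha g$ and $\beta g$ if $\xi_g\in Q_+$, and to $\alpha^{-1}g$ and $\beta^{-1}g$ if $\xi_g\in Q_-$. If a consistent junction $g'$ receives a unit through the generator $h$, then (4) places $\xi_{g'}$ in the one of the four sets that belongs to $h$. So $g'$ receives at most one unit.

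Let $F_\eta(x,y)=-F_\eta(y,x)\in[-1,1]$ be the net flow on an edge, and let $\operatorname{div}F_\eta(x)=\sum_yF_\eta(x,y)$. This divergence is at least $1$ at consistent junctions, at least $-4$ at other junctions, and $0$ at all remaining vertices.

*Step 3: the cost.* Put $F_\theta=F_\bot=0$. For $e=\{x,y\}$, define
$$c^*(e,x,\eta)=\frac{1+F_\eta(x,y)}2,\qquad c^*(x,z)=\mathbf 1[z\ne z_x(\theta)],$$
and let $c^*=0$ on all other states.

By antisymmetry, both actions of a filler give expected cost $1/2$ at each later stage. At writer $x$, an unsafe action gives at least $1/4$, and the safe action $\eta$ gives
$$\frac14+\frac12\mathbf 1[z_x(\eta)\ne z_x(\theta)]+\frac{\operatorname{div}F_\eta(x)}{4\deg x}.$$
This equals $1/4$ if $\eta=\theta$ or if $x$ is not a junction. In all other cases, Step 2 shows that it is at least $1/4+1/16$. So $\pi^D_\theta$ is optimal. Moreover, for a uniformly random junction $g$,
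$$v^O-v^D\ \ge\ (T-1)\cdot\frac{4\delta}\ell\cdot\frac1{16}\,\mathbb E_g\big[1-p_g^\theta(\theta)\big]. \tag{5}$$

*Step 4: advice.* Take $J=16b$ disjoint copies of the environment, each with initial weight $1/J$, and independent uniform secrets $\theta_1,\dots,\theta_J$. The resulting pair is still $\varepsilon$-close.

Let $Y$ be the advice. By independence of the secrets, the mutual informations satisfy $\sum_\tau I(\theta_\tau;Y)\le b\ln2$. Consider the total variation distance between the law of $(\theta_\tau,Y)$ and the product of its marginals. By Pinsker's and Jensen's inequalities, its average over $\tau$ is at most $\sqrt{(\ln2)/32}<0.15$.

In copy $\tau$, the guess depends only on $Y$ and the readable clues of $\theta_\tau$. Under the product law, (3) applies for each fixed value of $Y$. Under the true law, the average probability of a correct guess is therefore at most $0.6+0.15=3/4$. Averaging (5), we find secrets for which
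$$v^O-v^D\ge\frac{(T-1)\delta}{16\ell}=\frac{\varepsilon T(T-1)}{96\ell}\ge\frac{\varepsilon T(T-1)}{192}\min\Big\{1,\frac jk\Big\}.$$

*Step 5: size.* Since $|\Gamma|\le M^3$, the graph has at most $2\ell M^3$ edges and at most as many vertices. Each vertex contributes at most 10 states and each edge $3M^2+2$. So one copy has at most $7\ell M^5$ states. As $\ell\le k$, the total is at most $16b\cdot7k\cdot243\cdot10^{5j}\le bk\,10^{5j+5}$.

**Upper bound part.** Make each initial state its own scene, and join two scenes if they reach a common state. Put $r=\lceil k/4\rceil$, and let $N(x)$ be the ball of radius $2(r-1)$ in this graph. Every state that is readable with this sight lies in $Z_{4r-3}(x)\subseteq Z_k(x)$. So a layer with sight $N$ is a $k$-pass layer.

For scenes $x$ and $o$, let
$$a_x(o)=(n+1)^{\max\{0,\,1-\operatorname{dist}(x,o)/r\}}-1.$$
Let $\phi_x$ draw $o$ with probability proportional to $a_x(o)$ and return the ball of radius $r-1$ around $o$. This family is admissible, and $\|a_x\|_1\ge a_x(x)=n$.

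For adjacent $x,y$, the exponents differ by at most $1/r$. The mean value theorem gives
$$\|a_x-a_y\|_1\le\frac{\ln(n+1)}r\big(\|a_x\|_1+\|a_y\|_1+n\big)\le\frac{3\ln(n+1)}r\max\{\|a_x\|_1,\|a_y\|_1\}.$$
Consequently,
$$\|\phi_x-\phi_y\|_1\le\frac{2\|a_x-a_y\|_1}{\max\{\|a_x\|_1,\|a_y\|_1\}}\le\frac{24\ln(n+1)}k.$$
This distance is also at most 2. Now apply Prop. 2.

**Resulting rate.** Only the lower bound remains to be checked. If $k\ge T\ln n$, the claimed rate is $\Theta(\varepsilon T)$ and Fact 1 suffices. The same holds if $n$ is below a universal constant, because $T\le\sqrt n$.

Otherwise, let $b=\lfloor n^{1/4}\rfloor$, so that $bk\le n^{3/4}\ln n$. The largest $j$ with $bk\,10^{5j+5}\le n$ is positive and of order $\log n$. It also satisfies $n^{-2/5}\le10^{-2j-1}$, so the lower bound part applies. ∎

### A.3 Proof of Theorem 2

**Lower bound part.** If $\kappa=0$, use Fact 1. Otherwise, note that $\sum_{e=\{x,y\}}\lambda_e\|\phi_x-\phi_y\|_1$ is continuous, convex in $\phi$ and linear in $\lambda$, and that both variables range over compact convex sets. By the minimax theorem, there is a probability vector $\lambda$ such that
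$$\sum_{e=\{x,y\}}\lambda_e\|\phi_x-\phi_y\|_1\ge\kappa\quad\text{for every admissible }\phi. \tag{6}$$

Choose an integer $m\ge28|X|/\kappa$ and put $\varepsilon_0=m^{-|X|}$. Apply A.1 with this $\lambda$, with $\Theta=\{1,\dots,m\}^X$, and with $z_x(\theta)=\theta_x$. We show that every layer induces an admissible family.

Draw $\theta$ uniformly and $\eta\sim p_x^\theta$. Let $C=\{y:\eta_y=\theta_y\}$ be the set of correctly guessed coordinates. Let $\psi_x$ be the law of $C$, and let $\phi_x$ be the law of $(C\cap N(x))\cup\{x\}$. At omitted vertices, let $\phi_x$ be the point mass at $\{x\}$. Then $\phi$ is admissible.

For $y\notin N(x)$, the coordinate $\theta_y$ is independent of $\eta$, so $y\in C$ with probability $1/m$. Also, $x\notin C$ with probability $\mathbb E_\theta\omega_x^\theta$. Hence
$$\|\phi_x-\psi_x\|_1\le2\,\mathbb E_\theta\omega_x^\theta+2|X|/m.$$
The set $C$ is the same function of $(\eta,\theta)$ at every scene, so $\|\psi_x-\psi_y\|_1\le\mathbb E_\theta\|p_x^\theta-p_y^\theta\|_1$. Together, these bounds give
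$$\|\phi_x-\phi_y\|_1\le\mathbb E_\theta\mathcal L_{xy}^\theta+\kappa/7.$$

By (2) and (6), some secret has
$$\operatorname{err}\ge\frac{\varepsilon T(T-1)}{12}\cdot\frac{6\kappa}7\ge\frac{\kappa\varepsilon T^2}{28}.$$
Thus $28\,\mathcal E\ge\kappa\varepsilon T^2$. Fact 1 gives $2\,\mathcal E\ge\varepsilon T$, and adding the two inequalities proves the claim.

**Upper bound part.** Apply Prop. 2 to an optimal $\phi$. ∎

### A.4 Proof of Proposition 1

**Lower bound part.** Put $r=R+1$ and read all intervals modulo $4r$. Apply A.1 with $\Theta=\{\pm1\}^d$ and the clues $z_x(\theta)=(\theta_i)_{i:\,x_i\in[0,r)}$. Let $\lambda$ be the law of $\{x,x+u\}$, for independent uniform $x\in\mathbb Z_L^d$ and $u\in\{\pm1\}^d$.

Draw $\theta$ uniformly and $\eta\sim p_x^\theta$. Set $\xi_i=1$ if $x_i\in[0,r)$, and $\xi_i=\eta_i\theta_i$ otherwise. Let $\psi_x$ be the law of $\xi$. This vector equals $(\eta_i\theta_i)_i$ unless the guess has a wrong clue. So $\|\psi_x-\psi_y\|_1\le\mathbb E_\theta\mathcal L_{xy}^\theta$. By (2) and Fact 1, it suffices to prove
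$$\gamma:=\mathbb E_{x,u}\|\psi_x-\psi_{x+u}\|_1\ \ge\ \tfrac1{10}\min\{1,\sqrt d/r\}. \tag{7}$$
Note that if $x_i\in[2r,3r)$, the layer cannot read $\theta_i$. Under $\psi_x$, the coordinate $\xi_i$ is then a fair sign, independent of the other coordinates.

Let $\ell=\lceil r/\sqrt d\rceil\le r$ and $y=x+\ell u$. Let $\chi=1$ on $[0,2r)$ and $\chi=-1$ on $[2r,4r)$. Define $\sigma_i=\chi(x_i)$ if $u_i=1$, and $\sigma_i=-\chi(y_i)$ if $u_i=-1$. Given $x$, these signs are independent. The mean of $\sigma_i$ is $1$ if $x_i\in[0,\ell)$, is $-1$ if $x_i\in[2r,2r+\ell)$, and is $0$ otherwise.

Let $\mathsf P$ and $\mathsf Q$ be the laws of $(x,u,\xi)$ with $\xi\sim\psi_x$ and $\xi\sim\psi_y$, respectively. The triangle inequality gives $\|\mathsf P-\mathsf Q\|_1\le\ell\gamma$. For $W=\sum_i\sigma_i\xi_i$ and $a=d\ell/(4r)$, the observations above give
$$\mathbb E_{\mathsf P}W=a,\qquad\mathbb E_{\mathsf P}W^2=d+d(d-1)\Big(\frac\ell{4r}\Big)^2\le d+a^2.$$

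The measure-preserving map $(x,u)\mapsto(y,-u)$ negates $\sigma$. So $W$ under $\mathsf Q$ has the law of $-W$ under $\mathsf P$. By Cauchy–Schwarz, $(2a)^2\le\|\mathsf P-\mathsf Q\|_1\cdot2(d+a^2)$. This rearranges to
$$\gamma\ge\frac{2d\ell}{16r^2+d\ell^2}.$$
If $d\le r^2$, then $r\le\ell\sqrt d\le2r$, and so $\gamma\ge\sqrt d/(10r)$. Otherwise $\ell=1$ and $\gamma\ge2/17$. This proves (7).

**Upper bound part.** Let $\phi_x$ return a product of $d$ arcs of $R+1$ cells each. Choose the arcs independently, so that $x_i$ is in position $w\in\{1,\dots,R+1\}$ of its arc with probability $\frac2{R+2}\sin^2\frac{\pi w}{R+2}$.

For neighboring cells, the two arc distributions $p,p'$ have Hellinger affinity $\sum\sqrt{pp'}=\cos\frac\pi{R+2}$. Affinities multiply over coordinates. So adjacent scenes satisfy
$$\|\phi_x-\phi_y\|_1\le2\sqrt{1-\cos^{2d}\tfrac\pi{R+2}}\le\min\Big\{2,\frac{2\pi\sqrt d}{R+2}\Big\}.$$
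Now apply Prop. 2. ∎

### A.5 Proof of Proposition 2

The layer executes only safe policies, so it is safe. Put $\Delta_i=q_i^D-q_i^U$. By assumption, $\|\sum_i\Delta_i\|_1\le2\varepsilon T$.

*The differences without cancellation.* We first show that
$$\sum_i\|\Delta_i\|_1\le4\varepsilon T^2. \tag{8}$$
Run $\pi^U$ and $\pi^D$ from the same initial state. Couple their actions maximally, and use the same transitions until the actions first differ. The expected number of visits to $s$ up to and including that stage is at most $\min\{q^U(s),q^D(s)\}$.

If $q^D(s)\le q^U(s)$, the probability that the first disagreement occurs at $s$ is therefore at most
$$q^D(s)\sum_a\big(\pi^U(a|s)-\pi^D(a|s)\big)_+\le\sum_a\big(q^U(s,a)-q^D(s,a)\big)_+.$$
The other case is symmetric. So the runs disagree with probability at most $\|q^U-q^D\|_1\le2\varepsilon T$. When they do, their visit counts differ by at most $2T$ in $\ell_1$. Conditioning on the initial state and summing gives (8).

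*The error of the local programs.* By construction,
$$q^O-q^U=\sum_C\sum_i\phi_{x(i)}(C)\,(f_i^C-q_i^U).$$
The demonstrator is safe, so $(q_i^D)_i$ is feasible in (1). Hence
$$\|q^O-q^U\|_1\le\sum_{s,a}\sum_C\Big|\sum_i\phi_{x(i)}(C)\,\Delta_i(s,a)\Big|.$$

States that no initial state reaches contribute nothing. For any other $s$, let $y$ be the scene of some initial state that reaches it. If $\Delta_i(s,a)\ne0$, then $i$ also reaches $s$, and so $\|\phi_{x(i)}-\phi_y\|_1\le\kappa$. Writing $\phi_{x(i)}=\phi_y+(\phi_{x(i)}-\phi_y)$ gives
$$\sum_C\Big|\sum_i\phi_{x(i)}(C)\,\Delta_i(s,a)\Big|\le\Big|\sum_i\Delta_i(s,a)\Big|+\kappa\sum_i|\Delta_i(s,a)|.$$

Summing over $(s,a)$ and using (8), we obtain $\|q^O-q^U\|_1\le2\varepsilon T+4\kappa\varepsilon T^2$. Finally,
$$\operatorname{err}\le\tfrac12\|q^O-q^U\|_1+\tfrac12\|q^U-q^D\|_1\le2\varepsilon T+2\kappa\varepsilon T^2.\qquad∎$$
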